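# EXACT RATES OF ASYMPTOTIC REGULARITY FOR THE IMPLICIT MIDPOINT RULE AND THE KRASNOSELSKII–MANN METHOD IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case residual, over all Banach spaces, of a family of iterations for nonexpansive mappings that contains the Krasnoselskii–Mann method and the implicit midpoint rule. For convergent parameters with divergent sum, apart from two degenerate limits, we find its exact asymptotic value. For arbitrary parameters we find it up to an absolute factor. In the worst case, the best implicit midpoint rule needs asymptotically $3/32$ as many steps as the best Krasnoselskii–Mann method with convergent parameters.

2020 *Mathematics Subject Classification.* 47J26, 47H09, 65J15, 60G42.

*Key words and phrases.* Implicit midpoint rule, Krasnoselskii–Mann method, nonexpansive mapping, asymptotic regularity, coupling.

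## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$, let $T:C\to C$ be nonexpansive, and let $x_0\in C$. Two ways of approximating a fixed point of $T$ are the Krasnoselskii–Mann (KM) method

$$x_{k+1}=(1-t_k)x_k+t_kTx_k \tag{1.1}$$

and the implicit midpoint rule (IMR) of [1],

$$x_{k+1}=(1-t_k)x_k+t_kT\Big(\frac{x_k+x_{k+1}}2\Big). \tag{1.2}$$

They are the cases $\lambda=1$ and $\lambda=\frac12$ of

$$x_{k+1}=(1-t_k)x_k+t_kT\big(\lambda x_k+(1-\lambda)x_{k+1}\big),\qquad k\ge0. \tag{1.3}$$

Throughout, $\lambda,t_k\in[0,1]$ and $s_k:=(1-\lambda)t_k<1$, so the contraction principle determines $x_{k+1}$ uniquely.

Xu [16] proved that in a Hilbert space IMR converges weakly whenever $T$ has a fixed point and $\sum t_k(1-t_k)=\infty$. He asked how IMR compares with KM, what holds in Banach spaces (see [17] for partial results), and how (1.3) behaves. We address these questions through the worst-case residual

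$$R_n:=\sup\|x_n-Tx_n\|,$$

where the parameters are fixed and the supremum is over all $X,C,T,x_0$ with $\operatorname{diam}C\le1$. Put

$$V_n:=\sum_{k<n}\frac{t_k(1-\lambda t_k)}{(1-s_k)^2}.$$

Thus $V_n=\sum_{k<n}t_k(1-t_k)$ for KM and $V_n=\sum_{k<n}2t_k/(2-t_k)$ for IMR.

The study of $R_n$ for KM goes back to Baillon and Bruck [2, 3]. The following bound is theirs for constant parameters and is due to Cominetti, Soto and Vaisman [9] in general. Its sharpness is due to Bravo and Cominetti [5].

**Theorem 1.1.** *For the KM method, $R_n\le(\pi V_n)^{-1/2}$. No constant smaller than $\pi^{-1/2}$ works for all $n$ and all parameters.*

The sharpness in [5] is obtained with parameters close to $1$. Theorem 1.1 therefore does not give the true rate for a prescribed choice of parameters, which is what a comparison of two methods requires. Our main result gives this rate for the whole family (1.3).

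**Theorem 1.2.** *Assume that $t_k\to t$ and $\sum t_k=\infty$. If $\lambda\in\{0,1\}$, assume also that $t<1$. Then*

$$R_n\sim\frac1{\sqrt{\pi\,\gamma(\lambda,t)\,V_n}}\qquad(n\to\infty).$$

*Here $\gamma(\lambda,0)=\pi^2/6$. For $t>0$, with $s=(1-\lambda)t$, $q=1-t$ and $0^0=1$,*

$$\gamma(\lambda,t)=\frac1{1-\lambda t}\Big(2-t-\frac{t^2}{1-s}\sum_{i,j\ge0}\big[(1-s)(q^i+q^j)-1\big]^+\Big). \tag{1.4}$$

*Moreover $1<\gamma\le2$, and $\gamma=2$ exactly when $\lambda=\frac12$ and $t=1$.*

For example, $\gamma(1,t)=2-t$ when $\frac12\le t<1$. For KM with vanishing parameters, such as $t_k=1/(k+2)$, the true asymptotic constant is $\sqrt{6/\pi^3}$. The same constant governs the underlying differential equation, for which the bound $(\pi\theta)^{-1/2}$ is known [8].

**Corollary 1.3.** *Let $u$ solve $u'=Tu-u$, $u(0)=x_0$, and let $R(\theta)$ be the supremum of $\|u'(\theta)\|$ over all $X,C,T,x_0$ with $\operatorname{diam}C\le1$. Then $R(\theta)\sim\sqrt{6/(\pi^3\theta)}$ as $\theta\to\infty$.*

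For arbitrary parameters, $V_n$ still determines the order of $R_n$.

**Theorem 1.4.** *For all parameters and all $n\ge1$,*

$$\frac1{\sqrt{1+12V_n}}\le R_n\le\frac2{1+\sqrt{1+4V_n}}.$$

This gives a Banach space version of Xu's theorem under a weaker condition on the parameters.

**Corollary 1.5.** *Let $0<\lambda<1$ and $\sum t_k=\infty$, and suppose that $T$ has a fixed point. Then $\|x_n-Tx_n\|\to0$. If $X$ is uniformly convex with a Fréchet differentiable norm, then $\{x_n\}$ converges weakly to a fixed point of $T$.*

We can now compare the two methods.

**Theorem 1.6.**

(i) *For IMR with $t_k\equiv1$ and every $n\ge1$,*
$$R_n=2^{1-2n}\binom{2n-2}{n-1}\sim\frac1{\sqrt{4\pi n}}.$$
*The infimum of $R_n$ for IMR over all $t_0,\dots,t_{n-1}\in[0,1]$ is also asymptotic to $(4\pi n)^{-1/2}$.*

(ii) *For KM with $t_k\to t$, we have $\lim\sqrt n\,R_n\in[\sqrt{8/(3\pi)},\infty]$, and the least value occurs exactly when $t=\frac12$. For KM with arbitrary parameters, $\liminf\sqrt n\,R_n\ge\sqrt{2/\pi}$.*

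(iii) *If both methods use the same parameters, with $t_k\to t<1$ and $\sum t_k=\infty$, then $\lim R_n^{\rm IMR}/R_n^{\rm KM}\le1-t/2$. The limit equals $1$ when $t=0$.*

To guarantee a small residual, then, the best KM method with convergent parameters needs asymptotically $32/3$ times as many steps as the best IMR. Every KM method needs at least $8$ times as many. These figures count steps, and an implicit step requires solving an equation. The asymptotically best choice for IMR, $t_k\equiv1$, is one that the condition $\sum t_k(1-t_k)=\infty$ excludes.

Our starting point is the description of $R_n$ by nested optimal transport problems and a Markov chain of pairs. For explicit iterations this is due to [2, 5, 4]; see [6, 7, 10] for related work. Lemma 2.1 adapts it to implicit steps. The coupling used for the upper bound in Theorem 1.2 follows the "inside-out" transport of those papers, and the lower bounds obtained from the shift on $\ell^1$ are classical for KM. As far as we recall, the constant for KM with $t_k\equiv\frac12$ also occurs in that literature, in the form $\sqrt{2/(3\pi)}$ for $\sqrt n\,\|x_{n+1}-x_n\|$. We claim no priority for this value.

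The new step is to measure the distance between the two chains by their expected absorption times. This distance is a martingale under every coupling, and the asymptotic problem reduces to maximizing the variance of one of its increments.

## 2. Proofs of the main results

### 2.1. Properties of the iteration (1.3)

Fix $n\ge1$. Put $y_k=\lambda x_k+(1-\lambda)x_{k+1}$ for $k<n$. At the last index we use the convention

$$y_n:=x_n,\qquad s_n:=0.$$

Let $z_{-1}=x_0$ and $z_k=Ty_k$. Then $x_{k+1}=(1-t_k)x_k+t_kz_k$ for $k<n$, and $y_k=(1-s_k)x_k+s_kz_k$ for $k\le n$. Define probability measures on $S=\{-1,0,\dots,n\}$ by

$$\xi_0=\delta_{-1},\qquad \xi_{k+1}=(1-t_k)\xi_k+t_k\delta_k,\qquad p_k=(1-s_k)\xi_k+s_k\delta_k.$$

By induction,

$$x_k=\sum_i\xi_k(i)z_i,\qquad y_k=\sum_ip_k(i)z_i. \tag{2.1}$$

By *the chain* we mean the Markov chain on $S$ that moves from $k\ge0$ according to $p_k$ and is absorbed at $-1$. It never increases, and it leaves $k$ with probability $1-s_k>0$.

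A *strategy* assigns a coupling of $p_i$ and $p_j$ to each pair of distinct states $i,j\ge0$. It defines a Markov chain $(I_m,J_m)$, which we start with $I_0\sim\xi_n$ and $J_0=n$. We stop it at the first time $\nu$ at which $I_m=J_m$ or $\min(I_m,J_m)=-1$. Let

$$F=\{I_\nu\ne J_\nu\}.$$

**Lemma 2.1.** *$R_n$ is the minimum of $\mathbb P(F)$ over all strategies.*

*Proof.* For $i,j\ge0$ we have $\|z_i-z_j\|\le\|y_i-y_j\|$. By (2.1), the stopped process $\|z_{I_m}-z_{J_m}\|$ is therefore a bounded submartingale under every strategy. If $\operatorname{diam}C\le1$, this gives

$$\|x_n-Tx_n\|\le\mathbb E\|z_{I_0}-z_n\|\le\mathbb E\|z_{I_\nu}-z_{J_\nu}\|\le\mathbb P(F).$$

For the converse, let $\mathcal W_d$ denote the optimal transport cost for a pseudometric $d$ on $S$. Put $d_0(i,j)=1$ if exactly one of $i,j$ equals $-1$, and $d_0(i,j)=0$ otherwise. Define $d_{r+1}(i,j)=\mathcal W_{d_r}(p_i,p_j)$ for $i,j\ge0$, and $d_{r+1}=d_0$ on the other pairs. These are pseudometrics bounded by $1$, and they increase with $r$. Since $S$ is finite, their limit $d$ satisfies

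$$d(i,j)=\mathcal W_d(p_i,p_j),\qquad i,j\ge0. \tag{2.2}$$

Choose optimal couplings in (2.2) as the strategy. Then the stopped process $d(I_m,J_m)$ is a martingale, so $\mathbb P(F)=\mathcal W_d(\xi_n,\delta_n)$.

Let $\Lambda$ be the set of functions $f:S\to[0,1]$ that are $1$-Lipschitz for $d$. Take $X=\ell^\infty(\Lambda)$ and $C=[0,1]^\Lambda$. To a probability measure $\mu$ on $S$ associate $\hat\mu=(\int f\,d\mu)_{f\in\Lambda}\in C$. Since $d\le1$, Kantorovich–Rubinstein duality gives $\|\hat\mu-\hat\mu'\|=\mathcal W_d(\mu,\mu')$. The formula

$$(Tx)_f=\min\Big\{1,\ \min_{0\le k\le n}\big(f(k)+\|x-\hat p_k\|\big)\Big\}$$

defines a nonexpansive self-mapping of $C$, and $T\hat p_k=\hat\delta_k$ by (2.2). As $\lambda\xi_k+(1-\lambda)\xi_{k+1}=p_k$ for $k<n$, the points $x_k=\hat\xi_k$ satisfy (1.3) for $k<n$. Finally $p_n=\xi_n$, so $\|x_n-Tx_n\|=\mathcal W_d(\xi_n,\delta_n)=\mathbb P(F)$. □

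**Lemma 2.2.** *Let $0\le i<j\le n$. Then*

(i) *$p_j(k)\le p_i(k)$ for $k<i$, and $p_i(k)=0$ for $k>i$;*

(ii) *$p_i(k)p_j(l)-p_i(l)p_j(k)\ge0$ whenever $k<l$.*

*Proof.* On $\{-1,\dots,i\}$ we have $p_j=c\,((1-t_i)\xi_i+t_i\delta_i)$, where $c=(1-s_j)\prod_{i<m<j}(1-t_m)\in[0,1]$. Since $s_i\le t_i$, (i) follows. The expression in (ii) equals $0$ if $l<i$, equals $c\,\xi_i(k)(t_i-s_i)$ if $l=i$, and equals $p_i(k)p_j(l)$ if $l>i$. □

Put $h_k=t_k/(1-s_k)$ and $H_k=\sum_{m<k}h_m$. Let $N$ be the absorption time of the chain started from $\xi_n$. Let $\tau(k)$ be the expected absorption time from $k$, so that $\tau(-1)=0$.

**Lemma 2.3.** *The variable $N$ has mean $H_n$, variance $V_n$, and generating function*

$$\mathbb E\zeta^N=\prod_{k<n}\frac{1-t_k+(t_k-s_k)\zeta}{1-s_k\zeta}. \tag{2.3}$$

*Moreover $\tau(k)=H_k+1/(1-s_k)$ for $k\ge0$, and $\tau$ is nondecreasing.*

*Proof.* Let $g(\mu)$ be the generating function of the absorption time from the initial law $\mu$. Then $g(\delta_k)=\zeta\big((1-s_k)g(\xi_k)+s_kg(\delta_k)\big)$. Solving for $g(\delta_k)$ and using the recursion for $\xi_k$ gives (2.3).

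The $k$th factor in (2.3) is the generating function of the sum of a Bernoulli variable with mean $(t_k-s_k)/(1-s_k)$ and an independent geometric variable on $\{0,1,\dots\}$ with ratio $s_k$. Their means add up to $h_k$. Their variances

$$a_k=\frac{(1-t_k)(t_k-s_k)}{(1-s_k)^2},\qquad b_k=\frac{s_k}{(1-s_k)^2}$$

add up to the $k$th term of $V_n$.

In the same way, the mean absorption time from $\xi_k$ is $H_k$. Hence $\tau(k)=1+(1-s_k)H_k+s_k\tau(k)$, which gives the formula for $\tau$. Finally, $s_k\le t_k$ implies $\tau(k)\le H_{k+1}+1\le\tau(k+1)$. □

### 2.2. Proof of Theorem 1.2

With Corollary 1.3 in mind, we let $n$ run through any infinite set of integers and allow $t_0,\dots,t_{n-1}$ to depend on $n$. We assume that $(\lambda,t)$ is as in the theorem and that

$$\lim_{k\to\infty}\sup_{n>k}|t_k-t|=0,\qquad H_n\to\infty,\qquad B:=\sup_{k,n}\frac1{1-s_k}<\infty. \tag{2.4}$$

The hypotheses of Theorem 1.2 imply (2.4).

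Let $D_k=\tau(k)-\tau(K)$, where $K\sim p_k$. Then $D_k\ge0$ and $\mathbb ED_k=1$. We define a limit variable $D$ as follows. If $t=0$, it is exponential with mean $1$. If $t>0$, then

$$D=hY,\qquad h=\frac t{1-s},\qquad \mathbb P(Y>i)=(1-s)q^i\quad(i\ge0),$$

where $Y$ takes values in $\{0,1,\dots\}$.

**Lemma 2.4.** *For $0\le k\le n$ and $x>0$ we have $\mathbb P(D_k\ge x)\le e^{1-x/B}$. Along any sequence of pairs $k<n$ with $H_k\to\infty$, the variables $D_k$ converge to $D$ in distribution.*

*Proof.* Let $l$ be the largest state with $\tau(k)-\tau(l)\ge x$. If there is none, the probability is zero. Otherwise $l<k$ and

$$\mathbb P(D_k\ge x)=(1-s_k)\prod_{l<m<k}(1-t_m). \tag{2.5}$$

Since $\tau(l)\ge H_{l+1}$ and $\tau(k)\le H_k+B$, we have $B\sum_{l<m<k}t_m\ge H_k-H_{l+1}\ge x-B$. This proves the tail bound.

Now let $H_k\to\infty$. Then $k\to\infty$, because $h_m\le B$. If $t>0$, then for each fixed $i$,

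$$\mathbb P(K<k-i)\to(1-s)q^i,\qquad \tau(k)-\tau(k-i)\to ih,$$

which proves the convergence. If $t=0$, fix $x$ and note that $l\to\infty$, since $\tau(l+1)>\tau(k)-x$. Hence $t_m\to0$ uniformly for $l\le m\le k$. By the maximality of $l$ and the formula for $\tau$, we get $\sum_{l<m<k}t_m\to x$. So (2.5) tends to $e^{-x}$. □

For square integrable variables $Z,Z'$ with quantile functions $Q,Q'$, put

$$A(Z,Z')=\int_0^1\big(Q(u)-Q'(1-u)\big)^2du.$$

By the Hoeffding–Fréchet theorem [15], this is the maximum of $\mathbb E(Z-Z')^2$ over all couplings. The maximizing coupling $(Q(U),Q'(1-U))$, with $U$ uniform on $(0,1)$, is called *antithetic*. The functional $A$ is continuous along sequences that converge in distribution and have bounded fourth moments, because their quantile functions converge in $L^2$.

Set $\sigma^2=A(D,D)$. We claim that

$$\operatorname{Var}D=\frac{1-\lambda t}{1-s}>0,\qquad \sigma^2=2\gamma(\lambda,t)\operatorname{Var}D. \tag{2.6}$$

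For $t=0$ this follows from $\int_0^1\log^2\frac u{1-u}\,du=\pi^2/3$. For $t>0$ we have $\mathbb ED=1$ and $\mathbb ED^2=(2-t)/(1-s)$. An antithetic pair of copies of $Y$ satisfies

$$\mathbb E[YY']=\sum_{i,j\ge0}\mathbb P(Y>i,\,Y'>j)=\sum_{i,j\ge0}\big[(1-s)(q^i+q^j)-1\big]^+.$$

Substitution in $\sigma^2=2\mathbb ED^2-2h^2\mathbb E[YY']$ gives (2.6).

By (2.4), $V_n/H_n\to\operatorname{Var}D$. The asymptotic formula of Theorem 1.2 is therefore equivalent to

$$R_n\sim\sqrt{\frac2{\pi\sigma^2H_n}}. \tag{2.7}$$

Fix a strategy and put

$$G_{-1}=1,\qquad G_m=\tau(J_{m\wedge\nu})-\tau(I_{m\wedge\nu})\quad(m\ge0).$$

This is a martingale. Indeed, $G_0$ has the law of $D_n$, and a step from $(i,j)$ changes $G$ by $D_i-D_j$ under the chosen coupling. By Lemma 2.4, the conditional fourth moments of the increments are bounded in terms of $B$ alone. Let

$$\Theta=\sum_{0\le m<\nu}\mathbb E\big[(G_{m+1}-G_m)^2\mid I_m,J_m\big].$$

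By continuing the first coordinate after time $\nu$, we realize $N$ on the same probability space, with $\nu\le N$.

Let $\beta(r)$ be the probability that a standard Brownian motion started at $1$ stays positive on $[0,r]$. By the reflection principle, $\beta(r)\sim\sqrt{2/(\pi r)}$ as $r\to\infty$.

**Lemma 2.5.** *Fix $0<c'<c<c''$. The following estimates hold uniformly over strategies.*

(i) *$\mathbb P(F)\ge\beta(c''H_n)-\mathbb P(\Theta>cH_n)-O(1/H_n)$.*

(ii) *If almost surely $I_m\le J_m$ for all $m\le\nu$, then*
$$\mathbb P(F)\le\beta(c'H_n)+\mathbb P\big(F\cap\{\Theta<cH_n\}\big)+O(1/H_n).$$

*Proof.* We use Skorokhod's embedding [12, Chapter 14]. It states that a centered, finitely supported variable $Z$ has the law of the exit position of a Brownian motion, started at $0$, from an independent random interval. The endpoints of this interval lie in the support of $Z$, and the interval may reduce to $\{0\}$. The exit time $\eta$ satisfies $\mathbb E\eta=\mathbb EZ^2$ and $\mathbb E\eta^2\le4\mathbb EZ^4$.

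Apply this successively to the conditional laws of the increments of $G$. After each exit, draw the next pair of states conditionally on the increment obtained. We get a Brownian motion $W$ with $W(0)=1$ and times $0\le\rho_0\le\rho_1\le\cdots$ such that $G_m=W(\rho_m)$.

The variable $\rho_\nu-\rho_0-\Theta$ is a sum of $\nu$ martingale differences with uniformly bounded conditional variances. Since $\mathbb E\nu\le H_n$, its second moment is $O(H_n)$. Also $\mathbb E\rho_0^2=O(1)$. Hence, for each $\varepsilon>0$,

$$\mathbb P\big(|\rho_\nu-\Theta|>\varepsilon H_n\big)=O(1/H_n). \tag{2.8}$$

If $W>0$ on $[0,\rho_\nu]$, then $G_\nu\ne0$, so $F$ occurs. Thus $\mathbb P(F)\ge\beta(c''H_n)-\mathbb P(\rho_\nu>c''H_n)$, and (2.8) gives (i).

In case (ii), $G$ is a nonnegative martingale, so it stays at zero once it gets there. All the exit intervals for $W$ lie in $[0,\infty)$. Hence $W$ can vanish on $[0,\rho_\nu]$ only at one of the times $\rho_m$, and then $G_\nu=0$. On $F$, however, $I_\nu=-1<J_\nu$ and $G_\nu\ge1$. So $W>0$ on $[0,\rho_\nu]$ whenever $F$ occurs. Therefore

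$$\mathbb P(F)\le\beta(c'H_n)+\mathbb P\big(F\cap\{\rho_\nu<c'H_n\}\big),$$

and (2.8) gives (ii). □

*Proof of Theorem 1.2.* Given $b>0$, call a state $k$ *regular* if $0\le k<n$ and $H_k\ge b$. The state $n$ is visited only at time $0$. From a state with $H_k<b$, the expected remaining time is at most $b+B$. So under any strategy, the number $L$ of times $m<\nu$ at which $I_m$ or $J_m$ is not regular satisfies

$$\mathbb EL\le1+2(b+B). \tag{2.9}$$

Since $V_n\le BH_n$, Chebyshev's inequality gives, for each $\varepsilon>0$,

$$\mathbb P\big(|N-H_n|>\varepsilon H_n\big)=O(1/H_n). \tag{2.10}$$

*The lower bound.* Let $\sigma^2<c_1<c<c''$. By Lemma 2.4 and the continuity of $A$, we can choose $b$, independently of $n$, so that $A(D_i,D_j)\le c_1$ for all regular $i,j$. Under every strategy,

$$\Theta\le c_1N+O(1)\,L.$$

By (2.9), (2.10) and Markov's inequality, $\mathbb P(\Theta>cH_n)=O(1/H_n)$. Lemmas 2.1 and 2.5(i) give $\liminf R_n\sqrt{H_n}\ge\sqrt{2/(\pi c'')}$. Now let $c''\downarrow\sigma^2$.

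*The upper bound.* For $i<j$, let $\omega=\omega(i,j)$ be the total mass of $p_i\wedge p_j$. Consider the following strategy. With probability $\omega$, both coordinates move to a common state drawn from $(p_i\wedge p_j)/\omega$. Otherwise we use the antithetic coupling of

$$p_i'=\frac{p_i-p_i\wedge p_j}{1-\omega}\qquad\text{and}\qquad p_j'=\frac{p_j-p_i\wedge p_j}{1-\omega}.$$

By Lemma 2.2(i), $p_i'$ is carried by $\{k\le i\}$ and $p_j'$ by $\{k\ge i\}$. So the order $I_m\le J_m$ is preserved.

Let $D_i',D_j'$ be the decrements of $\tau$ under $p_i',p_j'$. Since $\tau$ is monotone, these are also coupled antithetically. The conditional variance of the step of $G$ is thus at least $(1-\omega)A(D_i',D_j')$.

Let $0<c'<c<c_1<\sigma^2$. The measure $p_i'$ is within $\omega$ of $p_i$ in total variation, and $p_i'\le2p_i$ when $\omega\le\frac12$. The same holds for $j$. By Lemma 2.4, $A(D_i',D_j')\to\sigma^2$ along every sequence with $i<j<n$, $H_i\to\infty$ and $\omega\to0$. Hence there are $b,\delta>0$, independent of $n$, such that the conditional variance is at least $c_1$ whenever $i,j$ are regular and $\omega(i,j)\le\delta$.

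Let $L'$ count the times $m<\nu$ with $\omega(I_m,J_m)>\delta$. Each such step ends the process with probability greater than $\delta$, so $\mathbb EL'\le1/\delta$. On $F$ we have $\nu=N$, and therefore

$$\Theta\ge c_1(N-L-L').$$

By (2.9), (2.10) and Markov's inequality, $\mathbb P(F\cap\{\Theta<cH_n\})=O(1/H_n)$. Lemmas 2.1 and 2.5(ii) give $\limsup R_n\sqrt{H_n}\le\sqrt{2/(\pi c')}$. Letting $c'\uparrow\sigma^2$ completes the proof of (2.7).

*The range of $\gamma$.* By (2.6), $1-\gamma$ is the correlation of an antithetic pair of copies of the nonconstant variable $D$. This correlation is negative, so $1<\gamma\le2$. It equals $-1$ exactly when $D$ is symmetric about its mean. A symmetric nonnegative variable is bounded, which forces $t=1$. Then $Y$ is a Bernoulli variable with mean $\lambda$, and symmetry means $\lambda=\frac12$. □

*Proof of Corollary 1.3.* The solution stays in $C$, as one sees by solving $u(\theta)=e^{-\theta}x_0+\int_0^\theta e^{r-\theta}Tu(r)\,dr$ among $C$-valued functions. Apply KM with $t_k\equiv\theta/n\le1$. On $C$, the mapping $T-I$ is $2$-Lipschitz and bounded by $1$, so the local error of each step is at most $(\theta/n)^2$. The step mapping is nonexpansive, so $\|x_n-u(\theta)\|\le\theta^2/n$. Hence $|R(\theta)-R_n|\le2\theta^2/n$.

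Given $\theta_m\to\infty$, choose strictly increasing integers $n_m\ge\theta_m^3$. Then (2.4) holds with $t=0$ and $H_{n_m}=\theta_m$, and the error is at most $2/\theta_m$. The result follows from (2.7) with $\sigma^2=\pi^2/3$. □

### 2.3. Proof of Theorem 1.4

*The lower bound.* Let $C$ be the set of probability vectors in $\ell^1(\{0,1,\dots\})$, with the norm $\frac12\|\cdot\|_1$. Let $T$ be the right shift and $x_0$ the unit mass at $0$. Taking generating functions in (1.3) and comparing with (2.3), we see that $x_n$ is the law of $N$. Hence

$$R_n\ge\frac12\sum_{r\ge0}\big|\mathbb P(N=r)-\mathbb P(N=r-1)\big|\ge M:=\max_r\mathbb P(N=r). \tag{2.11}$$

Add to $N$ an independent variable uniform on $[0,1]$. The sum has variance $V_n+\frac1{12}$ and a density bounded by $M$. Among such densities, the uniform one has the least variance, namely $1/(12M^2)$. So $M\ge(1+12V_n)^{-1/2}$.

*The upper bound.* We use a cancellation of the type introduced by Karlin and McGregor [13]. For KM it leads to the same random walk probability as in [9].

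Put $w(i,j)=\mathbb E\operatorname{sgn}(N_j-N_i')$, where $N_j$ and $N_i'$ are the absorption times of independent chains started from $j$ and $i$. Then $w$ is antisymmetric, and $w(-1,j)=1$ for $j\ge0$. For $0\le i<j$, write $m_{kl}=p_i(k)p_j(l)-p_i(l)p_j(k)$. Conditioning on the first step, and using (2.1), we get

$$w(i,j)=\sum_{k<l}m_{kl}\,w(k,l),\qquad y_j-y_i=\sum_{k<l}m_{kl}\,(z_l-z_k).$$

These coefficients are nonnegative by Lemma 2.2(ii). They vanish unless $k\le i$ and $l\le j$, and $m_{ij}=s_is_j<1$.

Assume $\operatorname{diam}C\le1$ and let $e(i,j)=\|z_j-z_i\|-w(i,j)$ for $i<j$. Then $e(-1,j)\le0$, and $e(i,j)\le\sum_{k<l}m_{kl}\,e(k,l)$ for $i\ge0$. Induction on $i+j$ gives $e(i,j)\le0$.

Let $Z=N-N'$, where $N'$ is an independent copy of $N$. Since $Z$ is symmetric,

$$\|x_n-Tx_n\|\le\sum_i\xi_n(i)w(i,n)=\mathbb E\operatorname{sgn}(1+Z)=\mathbb P(Z=0)+\mathbb P(Z=1).$$

Write $\psi=2-2\cos\varphi$. By Fourier inversion and Lemma 2.3, the last quantity equals

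$$\frac1\pi\int_0^\pi(1+\cos\varphi)\prod_{k<n}\frac{1-a_k\psi}{1+b_k\psi}\,d\varphi\ \le\ \frac1\pi\int_0^\pi\frac{1+\cos\varphi}{1+V_n\psi}\,d\varphi.$$

Here we used $0\le1-a_k\psi\le(1+a_k\psi)^{-1}$.

The right side is the value of $\mathbb P(Z=0)+\mathbb P(Z=1)$ when $N$ is replaced by a geometric variable whose ratio $r$ satisfies $r/(1-r)^2=V_n$. That value is

$$\frac{1-r}{1+r}\,(1+r)=1-r=\frac2{1+\sqrt{1+4V_n}}.\qquad\square$$

*Proof of Corollary 1.5.* Let $p$ be a fixed point. The bounded closed convex set $\{x\in C:\|x-p\|\le\|x_0-p\|\}$ is invariant under $T$. Since $V_n\ge(1-\lambda)\sum_{k<n}t_k\to\infty$, Theorem 1.4 and scaling give $\|x_n-Tx_n\|\to0$.

Now let $X$ be uniformly convex with a Fréchet differentiable norm. By Browder's demiclosedness principle [11], every weak cluster point of $\{x_n\}$ is a fixed point. Each step mapping $x_k\mapsto x_{k+1}$ fixes the fixed points of $T$. It is also nonexpansive, since (1.3) gives it the Lipschitz constant $(1-t_k+\lambda t_k)/(1-s_k)=1$.

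Reich [14] proved that in such a space, if $x_{k+1}=S_kx_k$ with nonexpansive $S_k:C\to C$, then $\lim\langle x_k,J(f-f')\rangle$ exists for all common fixed points $f,f'$. Here $J$ is the duality mapping. Applied to two weak cluster points, this gives $\|f-f'\|^2=0$. So the bounded sequence $\{x_n\}$ converges weakly. □

### 2.4. Proof of Theorem 1.6

We first sharpen (2.11) for $\lambda\in\{\frac12,1\}$. Here $s_k\le\frac12$, so each Bernoulli or geometric summand of $N$ has third absolute central moment at most an absolute constant times its variance. Let $\Phi$ be the standard normal distribution function. The Berry–Esseen theorem gives, for every $\varepsilon>0$,

$$(2\varepsilon\sqrt{V_n}+1)M\ge\mathbb P\big(|N-H_n|\le\varepsilon\sqrt{V_n}\big)\ge2\Phi(\varepsilon)-1-O(V_n^{-1/2}).$$

Thus $R_n\ge(1-o(1))(2\pi V_n)^{-1/2}$ as $V_n\to\infty$, uniformly in the parameters. Along a sequence on which $V_n$ stays bounded, $\sqrt n\,R_n\to\infty$ by Theorem 1.4. Now $V_n\le2n$ for IMR and $V_n\le n/4$ for KM. This proves the lower bounds for arbitrary parameters in (i) and (ii).

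(i) Let $\lambda=\frac12$ and $t_k\equiv1$. By (2.3), $\mathbb E\zeta^N=(\zeta/(2-\zeta))^n$. Hence (2.11) gives

$$R_n\ge\mathbb P(N=2n-1)=2^{1-2n}\binom{2n-2}{n-1}.$$

For the reverse inequality, note that $p_n=\delta_{n-1}$ and $p_k=\frac12(\delta_{k-1}+\delta_k)$ for $k<n$. The pair starts at $(n-1,n)$. With probability $\frac12$ it meets in one step, and otherwise it moves to $(n-2,n-1)$. From then on, let a fair coin decide which one of the two coordinates moves down. Then $J_m-I_m$ is a simple random walk started at $1$, which we continue after time $\nu$.

On $F$, this walk makes $n-1$ upward steps before reaching $0$, so it stays positive for its first $2n-2$ steps. The latter event has probability $4^{1-n}\binom{2n-2}{n-1}$. Lemma 2.1 now gives the stated equality, and Stirling's formula gives its asymptotic form.

(ii) If $t\in\{0,1\}$, then $V_n=o(n)$, and $\sqrt n\,R_n\to\infty$ by Theorem 1.4. If $0<t<1$, Theorem 1.2 gives $\sqrt n\,R_n\to(\pi\Gamma(t))^{-1/2}$, where $\Gamma(t)=t(1-t)\gamma(1,t)$. Summing separately the terms of (1.4) with $i=0$ or $j=0$, we find

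$$\Gamma(t)=t(1-t)(2-t)-t^3\sum_{i,j\ge1}[q^i+q^j-1]^+.$$

On $[\frac12,1)$ the sum vanishes, and $\Gamma$ decreases strictly from $\Gamma(\frac12)=\frac38$. For $t<\frac12$, keeping only the term $i=j=1$ gives $\Gamma(t)\le2t-3t^2+2t^4$. This polynomial has derivative $2(1-2t)^2(1+t)$ and equals $\frac38$ at $t=\frac12$. Hence $\Gamma(t)<\frac38$ for $t\ne\frac12$.

(iii) If $t=0$, the two methods have the same $\gamma$ and asymptotically equal $V_n$. Let $t>0$ and $s=t/2$, and let $(D,D')$ be the antithetic pair for KM. Let $\chi$ be independent of it, equal to $1/(1-s)$ with probability $1-s$ and to $0$ otherwise. Then $\chi D$ and $\chi D'$ both have the limit law for IMR. So

$$\sigma^2_{\rm IMR}\ge\mathbb E\chi^2\,\sigma^2_{\rm KM}=\frac{\sigma^2_{\rm KM}}{1-s}.$$

Also $H_n^{\rm IMR}\sim H_n^{\rm KM}/(1-s)$. By (2.7), the ratio of the residuals has a limit, and this limit is at most $1-s$. □

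## 3. Concluding remarks

The results above leave the following questions open.

(1) Is $t_k\equiv\frac12$ asymptotically optimal for KM among all parameter sequences? We have proved this only among convergent ones. In general, Theorem 1.6 places the best constant between $\sqrt{2/\pi}$ and $\sqrt{8/(3\pi)}$.

(2) Does $t_k\equiv1$ minimize $R_n$ for IMR for every finite $n$?

(3) The extremal mapping in Lemma 2.1 depends on $n$ and acts in a space with the supremum norm. What are the exact constants when $X$ is restricted to $L^p$ with $1<p<\infty$ and $p\ne2$?

(4) Is there a formula like (1.4) for Runge–Kutta iterations with several stages? The proof of Lemma 2.1 uses only the convex representation (2.1), whereas our upper bound also needs the ordering in Lemma 2.2.

## References

[1] M. A. Alghamdi, M. A. Alghamdi, N. Shahzad and H. K. Xu, *The implicit midpoint rule for nonexpansive mappings*, Fixed Point Theory Appl. **2014**, 2014:96.

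[2] J.-B. Baillon and R. E. Bruck, *Optimal rates of asymptotic regularity for averaged nonexpansive mappings*, in: Fixed Point Theory and Applications, World Scientific, 1992, pp. 27–66.

[3] J.-B. Baillon and R. E. Bruck, *The rate of asymptotic regularity is $O(1/\sqrt n)$*, in: Lecture Notes in Pure and Appl. Math., vol. 178, Dekker, 1996, pp. 51–81.

[4] M. Bravo, T. Champion and R. Cominetti, *Universal bounds for fixed point iterations via optimal transport metrics*, Appl. Set-Valued Anal. Optim. **4** (2022), 293–310.

[5] M. Bravo and R. Cominetti, *Sharp convergence rates for averaged nonexpansive maps*, Israel J. Math. **227** (2018), 163–188.

[6] M. Bravo and R. Cominetti, *Krasnosel'skii–Mann iterations beyond asymptotics: a combinatorial analysis*, preprint.

[7] M. Bravo, R. Cominetti and J. Lee, *Minimax-optimal Halpern iterations for Lipschitz maps*, arXiv:2601.15996.

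[8] M. Bravo, R. Cominetti and M. Pavez-Signé, *Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces*, Math. Program. **175** (2019), 241–262.

[9] R. Cominetti, J. A. Soto and J. Vaisman, *On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis*, Israel J. Math. **199** (2014), 757–772.

[10] J. P. Contreras and R. Cominetti, *Optimal error bounds for non-expansive fixed-point iterations in normed spaces*, Math. Program. **199** (2023), 343–374.

[11] K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, 1990.

[12] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed., Springer, 2002.

[13] S. Karlin and J. McGregor, *Coincidence probabilities*, Pacific J. Math. **9** (1959), 1141–1164.

[14] S. Reich, *Weak convergence theorems for nonexpansive mappings in Banach spaces*, J. Math. Anal. Appl. **67** (1979), 274–276.

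[15] W. Whitt, *Bivariate distributions with given marginals*, Ann. Statist. **4** (1976), 1280–1289.

[16] H. K. Xu, *A note on the implicit midpoint rule for nonexpansive mappings*, Linear Nonlinear Anal. **1** (2015), 113–119.

[17] H. K. Xu et al., *The implicit midpoint rule for nonexpansive mappings in Banach spaces*, Fixed Point Theory **17** (2016).
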